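# Almost Sure Parameter Divergence for a Neural PDE Solver: From Frozen to Trainable Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo gave conditions under which the parameters of a random feature PDE solver converge almost surely, and left open the case of a trainable inner layer. We construct a uniformly elliptic Neumann problem on the unit ball of $\mathbb R^d$, $d\ge2$, for which training the inner layer reverses this conclusion at every width. We use the continuous physics-informed loss, with a small boundary penalty and with the residual averaged uniformly over radius and direction. For two-layer tanh networks this loss has no local minimum. From almost every initialization, gradient flow drives it to zero at rate $O(t^{-1/5})$, but not at rate $O(1/t)$, while the parameters grow at least like a power of $t$. With frozen features the parameters converge, and releasing one shared slope already makes them diverge almost surely. The proof rests on a Rellich–Pohozaev inequality that is independent of the architecture. It also covers the Laplace equation with the same weighting, and the biharmonic equation with an unweighted loss for $2\le d\le5$. For these two problems, divergence from the neural tangent kernel initialization has probability tending to one as the width grows.

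## 1 Introduction

Neural solvers replace a partial differential equation (PDE) by an optimization problem over network parameters. In physics-informed neural networks (PINNs) [2], the objective combines the residual of the equation with a boundary penalty. Stability of the PDE gives control of the network function, but the usual convergence theory for gradient methods needs control of the parameters.

Zhao and Luo [1] obtained such control for the random feature model, in which only the outer layer is trained. When the boundary has a flat piece, linear independence of the features makes the PINN loss coercive almost surely. The Łojasiewicz inequality then gives convergence of the parameters. They describe this as an implicit regularization. They also note that their theory cannot exclude divergence once the inner layer is trained [1, Appendix G.2].

Known divergence results for smooth networks with square losses concern minimizing sequences or special regions of initial conditions. They leave open the possibility that a typical trajectory of a wide network stops at a finite local minimum of small loss. Excluding this requires information about all critical points, uniformly in the width.

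We obtain this information for three linear problems with exact solution $x_1$. All losses are continuous, and the boundary penalty $\lambda$ is small. The two second-order problems use a radially uniform residual weight. Our contributions are the following.

(i) For a drift–diffusion problem and two-layer tanh networks of any width, every critical point is a strict saddle representing the zero function. From almost every initialization, the loss tends to zero and the parameters diverge polynomially (Theorem 3).

(ii) For the same problem, the implicit regularization of random features holds, but one additional trainable scalar destroys it almost surely (Theorem 3).

(iii) For all three problems and smooth feedforward networks of any width and depth, every positive critical value is at least $1-O(\lambda)$ times the loss of the zero function (Theorem 1). Below this level, tanh networks diverge (Theorem 2). Wide two-layer networks reach this level with probability tending to one under the neural tangent kernel (NTK) initialization of [1] (Theorem 4).

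Section 2 discusses earlier work. Section 3 describes the problems and proves the estimates that apply to general architectures. Section 4 treats random initialization, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related works

**Convergence of neural PDE solvers.** NTK arguments [3] give exponential decay of the empirical loss for wide networks and many linear PDEs [1, Theorem 1]. The random feature results [1, Theorems 3 and 4] hold at every width and concern the continuous loss. Our examples limit extensions of both kinds of result.

**Nonattainment.** Sets of networks of fixed size need not be closed, and approaching a missing limit forces the weights to grow [4]. Zuazua [5] and Fernández [6] develop this phenomenon for PDE losses. Their theorems describe minimizing sequences and do not show that training produces one.

**Divergence of gradient flow.** Gallon, Jentzen and Lindner [7] prove divergence below a loss threshold for a one-dimensional ReLU regression problem. Kranz, Gallon, Dereich and Jentzen [8] treat smooth networks and polynomial targets of degree at least two. Their threshold is nonexplicit and depends on the architecture.

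Lau [9] constructs open sets of divergent trajectories for regression networks with a scalar bottleneck. There, as here, the network approaches an affine function while its weights grow polynomially. For Gaussian weights of variance of order $1/m$, his region has probability at most $4^{-m}$ at large width $m$. He also deduces almost sure divergence from the absence of local minima, as we do in Lemma 2, and obtains it for a subspace-fitting loss. To our knowledge, almost sure divergence at every width was not known for fully trained tanh networks with a square loss.

**Scaling identities.** Scaling the weights excludes low critical values in classification with homogeneous networks [10]. For ReLU regression on an affine target in one dimension, positive critical values are bounded below by a multiple of $m^{-4}$ [11]. Our bound is independent of width and depth. It uses the multiplier $x\cdot\nabla u$ of Rellich and Pohozaev [12, 13], which a network realizes by rescaling its first layer.

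## 3 Mathematical setup and supporting results

### 3.1 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the unit ball and let $S=\partial\Omega$. Write $x=r\omega$, and let $d\omega$ be the uniform probability measure on $S$. Set

$$
\|h\|_S^2=\int_S h^2\,d\omega,\qquad
\|h\|_\rho^2=\int_0^1\!\!\int_S h^2\,d\omega\,dr,\qquad
\|h\|_\Omega^2=\int_0^1\!\!\int_S h^2\,r^{d-1}d\omega\,dr .
$$

The norm $\|\cdot\|_\rho$ corresponds to collocation points with uniform radius and direction. The norm $\|\cdot\|_\Omega\le\|\cdot\|_\rho$ is a multiple of the usual $L^2$ norm. Euclidean norms of parameters are denoted by $|\cdot|$.

We consider three problems. Each has the boundary condition $\partial_nu=x_1$ on $S$ and the solution $u=x_1$, unique up to a constant.

- **(D) Drift–diffusion:** $\mathcal Lu:=\Delta u-\beta(r)\partial_ru=-\beta(r)\omega_1$, with the bounded drift $\beta$ of Lemma 1. Put
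$$\|h\|^2=\|\mathcal Lh\|_\rho^2+\lambda\|\partial_rh\|_S^2 .$$
- **(L) Laplace:** $\Delta u=0$. Put
$$\|h\|^2=\|\Delta h\|_\rho^2+\lambda\|\partial_rh\|_S^2 .$$
- **(B) Biharmonic,** for $2\le d\le5$: $\Delta^2u=0$ in $\Omega$ and $\Delta u=0$ on $S$. Put
$$\|h\|^2=\|\Delta^2h\|_\Omega^2+\|\Delta h\|_S^2+\lambda\|\partial_rh\|_S^2 .$$

In each case the PINN loss of a network $u_\theta$ is

$$
\mathcal J(\theta)=\|u_\theta-x_1\|^2 ,
$$

and $\mathcal J_0=\|x_1\|^2$ is the loss of the zero function. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of the seminorm $\|\cdot\|$. It is invariant under orthogonal changes of $x$. Hence $x_1,\dots,x_d$ are orthogonal, with common squared norm $\mathcal J_0$. We write $\Pi$ for the orthogonal projection onto their span.

The drift is chosen so that the linear functions reproduce the gradient at the origin. The proof is in Appendix A.

**Lemma 1 (Reproducing drift).** *Let $0<\lambda\le1/(2d)$. There is $\beta\in C^2[0,1]$, with $0<\beta\le\lambda$ and $0\le\beta'\le d\lambda$, such that the form of (D) satisfies*
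$$
\langle h,x_j\rangle=\beta(0)\,\partial_jh(0)\qquad\text{for all }h\in C^\infty(\overline\Omega),\ 1\le j\le d.
$$
*In particular $\mathcal J_0=\beta(0)$, and*
$$
\mathcal J(\theta)=\mathcal J_0-2\mathcal J_0\,\partial_1u_\theta(0)+\|u_\theta\|^2. \tag{1}
$$

**Definition 1 (Admissible networks).** A network is *admissible* if
$$u_\theta(x)=a^{\mathsf T}\Phi(Wx,\vartheta),\qquad \theta=(a,W,\vartheta),$$
where $\Phi$ is smooth and the vector $a$, the matrix $W$ and the remaining parameters $\vartheta$ are all trained.

Fully connected networks of any depth with a smooth activation are admissible. Our main example is

$$
u_\theta(x)=\mu\sum_{k=1}^m a_k\,\sigma(w_k^{\mathsf T}x+b_k),\qquad \sigma=\tanh, \tag{2}
$$

with a fixed scale $\mu>0$. The choices in [1] are $\mu=1$ and $\mu=m^{-1/2}$.

We study the gradient flow $\theta'=-\nabla\mathcal J(\theta)$. It exists for all $t\ge0$, because
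$$
\int_{t_1}^{t_2}|\theta'|\,dt\le\sqrt{(t_2-t_1)\,\mathcal J(\theta(t_1))}. \tag{3}
$$
We also consider implicit gradient descent (IGD) with any step $\eta>0$. Here $\theta^{k+1}$ is a global minimizer of $\eta\mathcal J(\theta)+\frac12|\theta-\theta^k|^2$.

**Remark 1 (On the weights).** The losses for (D) and (L) become unweighted PINN losses after the equation is multiplied by $|x|^{(1-d)/2}$. Multiplying the equation by a large constant is equivalent to decreasing $\lambda$ and rescaling time. Thus our assumption that $\lambda$ is small fixes only the relative size of the two terms.

### 3.2 Results for general architectures

#### 3.2.1 A dilation inequality

Let
$$Zh=x\cdot\nabla h-h$$
be the generator of the maps $h\mapsto h(s\,\cdot)/s$. These maps fix the solution $x_1$. As $s\to0$ they remove the Taylor terms of degree at least two, and the loss does not see constants. The next result, proved in Appendix B, quantifies this effect.

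**Proposition 1 (Dilation inequality).** *There are $\lambda_d,C_d>0$, depending only on $d$, such that for $0<\lambda\le\lambda_d$ and all $h\in C^\infty(\overline\Omega)$,*
$$
3\langle h,Zh\rangle\ge\|h-\Pi h\|^2-\delta\|h\|^2 . \tag{4}
$$
*Here $\delta=0$ for (D), and $\delta=C_d\lambda\le\frac18$ for (L) and (B). Moreover,*
$$
\|\nabla h\|_\Omega\le C(d,\lambda)\,\|h\|. \tag{5}
$$

**We assume $0<\lambda\le\lambda_d$ in all results on (D), (L) and (B) below.** By (5), convergence of the loss to zero implies convergence to the solution in $H^1(\Omega)$ modulo constants.

#### 3.2.2 A gap in the critical values

**Theorem 1 (Gradient inequality).** *Consider (D), (L) or (B) and any admissible network. With $q=\mathcal J(\theta)/\mathcal J_0$,*
$$
|\theta|\,|\nabla\mathcal J(\theta)|\ \ge\ \frac{2(1-\delta-q)}{3+(d+2)q}\,\mathcal J(\theta)\qquad\text{for all }\theta. \tag{6}
$$
*Furthermore:*

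*(a) Every positive critical value lies in $[(1-\delta)\mathcal J_0,\ \mathcal J_0]$.*

*(b) If gradient flow reaches a loss below $(1-\delta)\mathcal J_0$, then $\mathcal J(\theta(t))=O(t^{-1/5})$.*

*(c) If IGD reaches a loss below $(1-\delta)\mathcal J_0$, then $\mathcal J(\theta^k)\to0$.*

*Proof.* Put $u=u_\theta$, $e=u-x_1$ and $g=\frac12|\theta||\nabla\mathcal J|$. The derivative of $\mathcal J$ in a direction $\xi$ is $2\langle e,D_\theta u[\xi]\rangle$.

For $j\ge2$, write $R_j=x_j\partial_1-x_1\partial_j=(A_jx)\cdot\nabla$. The matrix $A_j$ has operator norm one. The directions
$$(a,0,0),\qquad(-a,W,0),\qquad(0,WA_j,0)$$
have length at most $|\theta|$. The corresponding derivatives of $u$ are $u$, $Zu=Ze$ and $R_ju$. Therefore
$$
|\langle e,u\rangle|\le g,\qquad|\langle e,Ze\rangle|\le g,\qquad|\langle e,R_ju\rangle|\le g .
$$

We have $\langle e,x_1\rangle=\langle e,u\rangle-\mathcal J$. Rotation invariance gives $\langle e,R_je\rangle=0$, and $R_jx_1=x_j$, so $\langle e,x_j\rangle=\langle e,R_ju\rangle$. Together with (4), this yields
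$$
\mathcal J=\|\Pi e\|^2+\|e-\Pi e\|^2\le\frac{(\mathcal J+g)^2+(d-1)g^2}{\mathcal J_0}+3g+\delta\mathcal J .
$$
If $g\le\mathcal J$, the fraction is at most $q\mathcal J+(d+2)qg$, and (6) follows. If $g>\mathcal J$, then (6) is immediate.

(a) The lower bound follows from (6). At a critical point $\langle e,u\rangle=0$, so $\mathcal J_0=\|u\|^2+\mathcal J\ge\mathcal J$.

(b) The loss is nonincreasing. Hence (6) gives $|\theta||\nabla\mathcal J|\ge c\mathcal J$ for all $t\ge t_0$, for some $c>0$ and some $t_0$. Let
$$\ell(t)=1+|\theta(t_0)|+\int_{t_0}^t|\theta'|\ \ge\ |\theta(t)|.$$
Then $-\mathcal J'=|\nabla\mathcal J|\,\ell'\ge c\mathcal J\ell'/\ell$, so $\mathcal J\ell^c$ is nonincreasing. Consequently
$$
-\mathcal J'=|\nabla\mathcal J|^2\ge c^2\mathcal J^2\ell^{-2}\ge c'\mathcal J^{2+2/c},
$$
and $\mathcal J=O(t^{-c/(c+2)})$. In particular $q\to0$. The coefficient in (6) then tends to $2(1-\delta)/3\ge7/12$. Repeating the argument from a later time with $c=\frac12$ gives the exponent $\frac15$.

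(c) Minimality and the first-order condition give
$$
\mathcal J(\theta^k)-\mathcal J(\theta^{k+1})\ge\frac{|\theta^{k+1}-\theta^k|^2}{2\eta}=\frac\eta2|\nabla\mathcal J(\theta^{k+1})|^2 .
$$
Summation and Cauchy–Schwarz give $|\theta^k|^2=O(k)$. If the loss had a positive limit, (6) would bound its decrements below by a positive multiple of $1/k$. This is impossible, since they are summable. ∎

#### 3.2.3 Polynomial divergence

A tanh network can approach $x_1$ only by increasing its weights. Appendix C proves the following quantitative version.

**Proposition 2 (Cost of accuracy).** *Consider (D), (L) or (B) and a fixed fully connected tanh architecture. There are $c,\kappa>0$ such that $\mathcal J(\theta)\ge c(1+|\theta|)^{-\kappa}$ for all $\theta$.*

**Theorem 2 (Divergence below the gap).** *Consider (D), (L) or (B) and a fully connected tanh network of any depth and widths. If gradient flow reaches a loss below $(1-\delta)\mathcal J_0$, then there are $c,\gamma>0$ such that*
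$$
\mathcal J(\theta(t))=O(t^{-1/5}),\qquad |\theta(t)|\ge ct^{\gamma}\ \text{ for large }t,\qquad\limsup_{t\to\infty}\,t\,\mathcal J(\theta(t))=\infty. \tag{7}
$$
*If IGD reaches such a loss, then $|\theta^k|\to\infty$.*

*Proof.* Theorem 1 and Proposition 2 give the first two assertions, with $\gamma=1/(5\kappa)$, and the assertion on IGD. Suppose that $\mathcal J(\theta(t))=O(1/t)$. By (3), the length of the trajectory on $[T,2T]$ is then bounded independently of $T$. This gives $|\theta(t)|=O(\log t)$, contradicting polynomial growth. ∎

**Remark 2 (Deep networks with zero output layer).** For (D), initialize $a=0$ and draw the hidden parameters of a fully connected tanh network from any density. By (1), the initial loss is $\mathcal J_0$ and
$$\nabla_a\mathcal J=-2\mathcal J_0\,\partial_{x_1}\Phi(Wx,\vartheta)\big|_{x=0}.$$
This is a nontrivial analytic function of the hidden parameters, so it is nonzero almost surely. The loss therefore drops below $\mathcal J_0$ immediately. Thus (7) holds almost surely, at every depth and width.

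## 4 Divergence from random initialization

### 4.1 Almost sure divergence at every width

We need two auxiliary facts. The first is the standard argument for avoiding strict saddles; compare [14] and [9, Theorem 1(iii)].

**Lemma 2 (Escape from strict saddles).** *Let $\mathcal J\ge0$ be real analytic on $\mathbb R^p$. Suppose that its Hessian has a negative eigenvalue at every critical point. Then $|\theta(t)|\to\infty$ for Lebesgue almost every $\theta(0)$.*

*Proof.* A gradient trajectory of an analytic function either tends to infinity in norm or converges to a critical point [15, Theorem 2.2]. Let $\psi$ be the time-one map of the flow. At a critical point, $D\psi$ has an eigenvalue larger than one. By the center-stable manifold theorem [16, Theorem III.7], the point has a neighborhood $U$ such that all points whose forward $\psi$-orbits stay in $U$ lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the critical set. Since $\psi$ is a local diffeomorphism, preimages of null sets under its iterates are null. ∎

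The second fact prevents trajectories from escaping before they enter the region covered by Theorem 2. It is proved in Appendix D.

**Lemma 3 (No escape above the trivial loss).** *For (D) and the network (2), a gradient trajectory satisfying $\mathcal J(\theta(t))\ge\mathcal J_0$ for all $t\ge0$ is bounded.*

We now compare three choices of trainable parameters on the same problem. The intermediate model has one shared slope, as in the adaptive activations of [17].

**Theorem 3 (From almost sure convergence to almost sure divergence).** *Consider (D). Let $m\ge1$ and $\mu>0$ be arbitrary. In (a) and (b), draw the $(w_k,b_k)$ as independent standard Gaussian vectors and keep them fixed.*

*(a) Frozen features. If only $a$ is trained in (2), then almost surely $\mathcal J$ is coercive, and gradient flow converges exponentially from every $a(0)$.*

*(b) One trainable slope. Let $\theta=(a,s)$ and $u_\theta(x)=\mu\sum_ka_k\sigma(s\,w_k^{\mathsf T}x+b_k)$. Almost surely, $|\theta(t)|\to\infty$ for almost every $\theta(0)\in\mathbb R^{m+1}$, and also for $\theta(0)=(0,1)$.*

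*(c) Full training. If all parameters of (2) are trained, the critical set is exactly*
$$\{\theta:\ a_k=w_{k,1}=0\ \text{ for }1\le k\le m\}.$$
*The Hessian has a negative eigenvalue at each of these points, so $\mathcal J$ has no local minimum. For almost every $\theta(0)$, gradient flow satisfies (7).*

*Proof.* (a) The loss is quadratic in $a$, so it suffices to show that $\|u_\theta\|=0$ implies $a=0$. By (5) and analyticity, $\|u_\theta\|=0$ makes $u_\theta$ constant on $\mathbb R^d$. Hence
$$\sum_ka_kw_{k,1}\sigma'(w_{k,1}x_1+b_k)\equiv0 .$$
Almost surely the numbers $|w_{k,1}|$ are distinct and nonzero. The summands then decay at distinct exponential rates as $x_1\to\infty$, so $a=0$.

In (b) and (c) the loss is real analytic, and $Zu_\theta$ is a derivative of $u_\theta$ in a parameter direction. At a critical point, the error $e=u_\theta-x_1$ therefore satisfies $\langle e,Ze\rangle=0$. Since $\delta=0$, (4) and (5) show that $u_\theta$ is affine on $\Omega$. It is also analytic and bounded on $\mathbb R^d$, so it is constant. The nonnegative term $\|u_\theta\|^2$ in (1) then vanishes together with its gradient. Thus every critical point satisfies
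$$
\mathcal J(\theta)=\mathcal J_0,\qquad\nabla_\theta\,[\partial_1u_\theta(0)]=0. \tag{8}
$$

(b) Here $\partial_1u_\theta(0)=s\,p^{\mathsf T}a$, where $p_k=\mu w_{k,1}\sigma'(b_k)$ and $p\ne0$ almost surely. By (8), critical points have $s=0$. Near $s=0$, formula (1) reads
$$\mathcal J=\mathcal J_0-2\mathcal J_0\,s\,p^{\mathsf T}a+O(s^2).$$
The Hessian has a zero $aa$ block and a nonzero $as$ block, so it is indefinite. Lemma 2 applies.

At $\theta=(0,1)$ the loss is $\mathcal J_0$ and the gradient is nonzero. This trajectory falls below the only critical value and cannot converge. It therefore tends to infinity [15].

(c) Now $\partial_1u_\theta(0)=\mu\sum_ka_kw_{k,1}\sigma'(b_k)$, and $\sigma'>0$. Differentiating in $a_k$ and $w_{k,1}$, we see that (8) forces $a_k=w_{k,1}=0$ for all $k$. Conversely, (1) shows that all these points are critical. The Hessian in the variables $(a_1,w_{1,1})$ has the form
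$$
\begin{pmatrix}*&-2\mu\mathcal J_0\sigma'(b_1)\\-2\mu\mathcal J_0\sigma'(b_1)&0\end{pmatrix},
$$
which has negative determinant. By Lemma 2, almost every trajectory is unbounded. By Lemma 3, each unbounded trajectory reaches a loss below $\mathcal J_0$. Theorem 2 gives (7). ∎

**Remark 3 (A flat boundary and an unweighted loss).** The ball has no flat boundary piece, although part (a) shows that the conclusion of [1, Theorem 3] holds on it. Almost sure divergence also occurs for an evolution equation with a flat initial slice, an unweighted loss and any $\lambda>0$.

Write $x=(x_1,x')$, with $x_1$ as time. For the network (2), consider
$$
\mathcal J=\int_{(0,1)^d}(\partial_1^2u_\theta)^2\,dx+\lambda\int_{(0,1)^{d-1}}\big(\partial_1u_\theta(0,x')-1\big)^2\,dx' .
$$
This loss determines the solution only up to a function of $x'$. Subtracting $u_\theta(0,x')$ from the network fixes that function without changing the loss.

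Replacing $(a_k,w_{k,1})$ by $(a_k/s,\,sw_{k,1})$ preserves the second term and turns the first into $s\int_0^s\!\int(\partial_1^2u_\theta)^2dx'dx_1$. Differentiating at $s=1$ shows that $\partial_1^2u_\theta\equiv0$ at a critical point. Analyticity and boundedness then give $\partial_1u_\theta\equiv0$. The computation of the critical set and the Hessian in (c) now applies, with $\sigma'(b_k)$ replaced by the positive number $\int\sigma'(w_k^{\mathsf T}(0,x')+b_k)\,dx'$. By Lemma 2, almost every trajectory diverges, at every width.

### 4.2 The Laplace and biharmonic equations

For (L) and (B), Theorem 1 leaves room for critical values slightly below $\mathcal J_0$. Wide networks pass this range with high probability.

**Theorem 4 (Divergence from the NTK initialization).** *Consider (D), (L) or (B), and train all parameters of (2) with $\mu=m^{-1/2}$. Initialize $a_k\sim\mathrm{Unif}\{-1,1\}$, $w_k\sim\mathcal N(0,I_d)$ and $b_k\sim\mathcal N(0,1)$ independently. Then gradient flow satisfies (7) with probability tending to one as $m\to\infty$.*

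The proof is in Appendix E.

**Remark 4.** This is the scaling and initialization of [1, Theorem 1], where the empirical loss decays exponentially and the parameters stay near their initial values. For our continuous losses, both properties fail with high probability at every sufficiently large width.

## 5 Conclusion

Freezing the features is essential to the implicit regularization found in [1]. On one well-posed elliptic problem, the probability of parameter convergence changes from one to zero when a single slope is released. Under full training the network still converges to the solution, modulo constants, from almost every initialization and at every width. A general theory of fully trained solvers must therefore accommodate unbounded trajectories, and losses that are not $O(1/t)$.

Our argument uses the scaling symmetry of the solution $x_1$. It does not cover general data, fixed sets of collocation points, or the Laplace equation with an unweighted residual. We do not claim that the exponent $1/5$ is sharp. Whether typical trajectories diverge for generic data remains open.

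## Appendix A. Proof of Lemma 1

Solve backward from $r=1$ the problem
$$
(\beta'+\beta^2)'=\frac{d-1}{r}\beta',\qquad\beta(1)=\lambda,\qquad\beta'(1)=\lambda(d-1-\lambda). \tag{9}
$$
On the interval of existence,
$$
\beta'(r)=\beta'(1)\,r^{d-1}\exp\Big(2\int_r^1\beta\Big)>0 .
$$
Hence $\beta\le\lambda$ and $\beta'\le(d-1)\lambda e^{2\lambda}r^{d-1}$. Since $e^{2\lambda}\le e^{1/d}<d/(d-1)$, we obtain
$$
\beta'\le d\lambda r^{d-1},\qquad\beta\ge\lambda\Big(1-\frac{d-1}{d}e^{2\lambda}\Big)>0 .
$$
The solution therefore exists on $(0,1]$. Because $d\ge2$, it extends to a $C^2$ function on $[0,1]$.

Let $V(r)=\int_Sh(r\omega)\,\omega_j\,d\omega$. Then $V(0)=0$ and $V'(0)=\partial_jh(0)/d$. The function $\omega_j$ is a spherical harmonic of degree one, and $\mathcal Lx_j=-\beta\omega_j$. Thus
$$
\langle h,x_j\rangle=-\int_0^1\beta\,\big(V''+(d-1)(V/r)'-\beta V'\big)\,dr+\lambda V'(1).
$$
Integrating the first two terms by parts gives
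$$
\begin{aligned}
\langle h,x_j\rangle={}&d\,\beta(0)V'(0)+(\lambda-\beta(1))V'(1)-(d-1)\beta(1)V(1)\\
&+\int_0^1\Big((\beta'+\beta^2)V'+\frac{d-1}r\beta'V\Big)dr .
\end{aligned}
$$
By (9), the last integrand is the derivative of $(\beta'+\beta^2)V$, so the integral equals $(d-1)\lambda V(1)$. All terms at $r=1$ cancel, leaving $d\,\beta(0)V'(0)=\beta(0)\partial_jh(0)$. ∎

## Appendix B. Proof of Proposition 1

In this appendix $C$ denotes constants depending only on $d$, and $\lambda\le1/(2d)$. Put $F=\Delta h$ and $X=r\partial_r$. We use
$$
\Delta Zh=(X+1)F,\qquad\Delta^2Zh=(X+3)\Delta F,\qquad\partial_rZh=r\,\partial_r^2h .
$$
For a function $G$ that is $C^1$ along rays, integration in $r$ gives
$$
(G,(X+1)G)_\rho=\tfrac12\|G\|_\rho^2+\tfrac12\|G\|_S^2,\qquad
(G,(X+3)G)_\Omega\ge\big(3-\tfrac d2\big)\|G\|_\Omega^2. \tag{10}
$$

**Step 1: the Neumann term.** Let $Y$ range over an orthonormal basis of spherical harmonics, and let $n$ denote the degree of $Y$. Write $V(r)$ and $F_Y(r)$ for the coefficients of $h$ and $F$, so that
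$$F_Y=V''+\frac{d-1}rV'-\frac{n(n+d-2)}{r^2}V .$$
Put $U=V'-nV/r$ and $N_Y=V'(1)$. The function $U$ is bounded near zero, and $(r^{n+d-1}U)'=r^{n+d-1}F_Y$. Integration and Cauchy–Schwarz yield
$$
|U(r)|\le\sqrt r\,\|F_Y\|_{L^2(0,1)},\qquad U(1)^2\le\frac1{2n+d}\int_0^1F_Y^2\,r^{d-1}dr. \tag{11}
$$
Since $nV(1)=N_Y-U(1)$, we also have
$$
V''(1)=F_Y(1)+(n-1)N_Y-(n+d-2)U(1).
$$

Define
$$
M^2=\sum_{n\ge2}(n-1)N_Y^2,\qquad A^2=\sum_{n=1}N_Y^2,\qquad T^2=\|F\|_\Omega^2+\|F\|_S^2 .
$$
For $n=0$ we have $|N_Y|=|U(1)|\le T$. Hence
$$
\|\partial_rh\|_S^2\le T^2+A^2+M^2,\qquad\sum_Y(n+1)N_Y^2\le T^2+2A^2+3M^2. \tag{12}
$$
Now use (11), (12) and the bound $(n+d-2)/\sqrt{2n+d}\le C\sqrt{n+1}$. They give
$$
\begin{aligned}
\int_S\partial_rh\,\partial_rZh\,d\omega=\sum_YN_YV''(1)&\ge M^2-C(M+A+T)T\\
&\ge\tfrac12M^2-CT^2-CAT .
\end{aligned}\tag{13}
$$

**Step 2: problems (L) and (B).** Let $\langle\cdot,\cdot\rangle_0$ be the bilinear form without its Neumann term. Set
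$$E^2=\|F\|_\rho^2+\|F\|_S^2\ \text{ for (L)},\qquad E^2=\|\Delta F\|_\Omega^2+\|F\|_S^2\ \text{ for (B)}.$$
We claim that in both cases
$$
\langle h,h\rangle_0\le E^2,\qquad T\le CE,\qquad\langle h,Zh\rangle_0\ge\tfrac25E^2. \tag{14}
$$
For (L), this follows from the definitions and (10).

For (B), the first inequality is an equality. To prove the second, split $F$ into the harmonic extension of its boundary values and a function vanishing on $S$. Expansion in harmonics bounds the first part in $\|\cdot\|_\Omega$ by $\|F\|_S$. Poincaré's inequality bounds the second by $C\|\Delta F\|_\Omega$.

For the third inequality, apply (11) with $F$ in place of $h$. It gives $\sum_Y(F_Y'(1)-nF_Y(1))^2\le\|\Delta F\|_\Omega^2/d$, and so
$$
\int_SF(\partial_rF+F)\,d\omega\ge\|F\|_S^2-d^{-1/2}\|F\|_S\|\Delta F\|_\Omega .
$$
Combining this with (10), we get
$$
\langle h,Zh\rangle_0\ge\Big(3-\frac d2-\frac1{2d}\Big)\|\Delta F\|_\Omega^2+\frac12\|F\|_S^2\ge\frac25E^2\qquad(2\le d\le5).
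$$
This proves (14).

In both problems $\mathcal J_0=\lambda/d$ and $\|\Pi h\|^2=\lambda A^2$. By (12) and (14),
$$
\|h-\Pi h\|^2\le(1+C\lambda)E^2+\lambda M^2 .
$$
By (13), (14) and Young's inequality,
$$
\langle h,Zh\rangle\ge\big(\tfrac7{20}-C\lambda\big)E^2+\tfrac\lambda2M^2-C\lambda^2A^2 .
$$
Since $\frac7{20}>\frac13$ and $\lambda A^2\le\|h\|^2$, inequality (4) follows for small $\lambda$, with $\delta=C_d\lambda$.

**Step 3: problem (D).** By Lemma 1, $\Pi h=x\cdot\nabla h(0)$. Put $v=h-h(0)-\Pi h$. Then $Zh-Zv$ is constant and $\nabla(Zv)(0)=0$. Applying Lemma 1 again gives $\langle h,Zh\rangle=\langle v,Zv\rangle$. It remains to prove $3\langle v,Zv\rangle\ge\|v\|^2$.

Use the notation of Step 1 for $v$, and put $E^2=\|F\|_\rho^2+\|F\|_S^2$. We bound $V'$ by means of (11), writing $f_Y=\|F_Y\|_{L^2(0,1)}$.

- If $n=0$, then $|V'|=|U|\le f_Y$.
- If $n=1$, then $V'(0)=0$ and $(V/r)'=U/r$. Thus $V'=U+\int_0^rU(s)\,ds/s$, and $|V'|\le3f_Y$.
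- If $n\ge2$, integrating $(r^{-n}V)'=r^{-n}U$ gives
$$V'=U+r^{n-1}\big(N_Y-U(1)\big)-nr^{n-1}\int_r^1s^{-n}U(s)\,ds ,$$
so $|V'|\le|N_Y|+4f_Y$.

Let $P=\partial_rv$ and $Q=E^2+\lambda M^2$. These bounds imply $A\le3E$ and $\lambda(\|P\|_\rho^2+\|P\|_S^2)\le CQ$. Since $|\beta|+|(r\beta)'|\le C\lambda$,
$$
\|\beta P\|_\rho^2+\|\beta P\|_S^2+\|(r\beta)'P\|_\rho^2\le C\lambda Q. \tag{15}
$$

With $G=\mathcal Lv=F-\beta P$, direct differentiation gives
$$\mathcal LZv=(X+1)G+(r\beta)'P .$$
From (10), (13) and (15), we obtain
$$
\begin{aligned}
\langle v,Zv\rangle&\ge\tfrac12\|G\|_\rho^2+\tfrac12\|G\|_S^2+(G,(r\beta)'P)_\rho+\tfrac\lambda2M^2-C\lambda E^2\\
&\ge\big(\tfrac12-C\sqrt\lambda\big)Q .
\end{aligned}
$$
From (12) and (15), we obtain $\|v\|^2\le(1+C\sqrt\lambda)Q$. For small $\lambda$, this proves (4) with $\delta=0$.

**Step 4: stability.** Subtract the mean of $h$ and apply Green's formula, Poincaré's inequality and the trace inequality. This gives
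$$\|\nabla h\|_\Omega\le C\big(\|\Delta h\|_\Omega+\|\partial_rh\|_S\big).$$
Estimate (5) follows directly for (L), and from (14) for (B). For (D), use $\|\Delta h\|_\Omega\le\|\mathcal Lh\|_\rho+\lambda\|\nabla h\|_\Omega$ and absorb the last term. ∎

## Appendix C. Proof of Proposition 2

Let $z$ collect the weights of the network, excluding biases. Let $y(s)\in(-1,1)^n$ collect all hidden activations at the input $(s,0,\dots,0)$. Since $\sigma'=1-\sigma^2$, induction over the layers gives
$$y'=p(z,y),$$
where $p$ is a polynomial map and $p_i$ is divisible by $1-y_i^2$. For each $z$, the cube $[-1,1]^n$ is invariant under this equation. Its solutions in the cube therefore exist for all real $s$ and are analytic.

Up to an additive constant, the network output is a polynomial $o(z,y)$. Define
$$q_1=p\cdot\nabla_yo-1,\qquad q_{j+1}=p\cdot\nabla_yq_j .$$
For $e=u_\theta-x_1$, we then have $\partial_1^je(0)=q_j(z,y(0))$.

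The polynomials $q_j$ have no common zero with $y\in[-1,1]^n$. Indeed, along the solution starting at such a zero, $o(z,y(s))-s$ would be constant by analyticity. This is impossible because $o(z,\cdot)$ is bounded on the cube. By Hilbert's basis theorem, some finite family $q_1,\dots,q_N$ already has no common zero there.

A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially [18, Proposition 2.6.2]. Applying this to $1/\sum_{j\le N}q_j^2$ gives
$$
\|\partial_1e\|_{C^N(\overline\Omega)}\ge c(1+|\theta|)^{-\kappa_1}
$$
for some $c,\kappa_1>0$. On the other hand, Sobolev embedding and interpolation give
$$
\|\partial_1e\|_{C^N}\le C\|\partial_1e\|_{H^{N+d}}\le C\|\partial_1e\|_{L^2}^{1/2}\,\|\partial_1e\|_{H^{2N+2d}}^{1/2}.
$$
Every derivative of $\sigma$ is bounded, so the last norm grows at most polynomially in $|\theta|$. By (5), $\|\partial_1e\|_{L^2}\le C\mathcal J^{1/2}$. Combining these bounds proves the proposition. ∎

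## Appendix D. Proof of Lemma 3

Write $u=u_{\theta(t)}$ and $e=u-x_1$, and let $W$ be the matrix with rows $w_k^{\mathsf T}$. The assumption $\mathcal J\ge\mathcal J_0$ means that $\|u\|^2\ge2\langle u,x_1\rangle$. Hence $\langle e,u\rangle\ge\frac12\|u\|^2$. Using (4) with $\delta=0$, we find
$$
\frac d{dt}|a|^2=-4\langle e,u\rangle\le-2\|u\|^2,\qquad
\frac d{dt}|W|^2=-4\langle e,Ze\rangle-4\langle e,u\rangle\le0 .
$$
Thus $a$ and $W$ are bounded, and $\int_0^\infty\|u\|^2dt<\infty$. It remains to bound the biases. Constants below may depend on the trajectory.

Fix $k$, and put $s_k=\sigma'(b_k)\in(0,1]$. We have
$$|\sigma''|+|\sigma'''|\le C\sigma',\qquad\sigma'(w_k^{\mathsf T}x+b_k)\le e^{2|w_k|}s_k\ \text{ on }\Omega .$$
The seminorm of (D) involves only first and second derivatives. Therefore the three functions
$$\sigma(w_k^{\mathsf T}x+b_k),\qquad\sigma'(w_k^{\mathsf T}x+b_k),\qquad x_1\sigma'(w_k^{\mathsf T}x+b_k)$$
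all have seminorm at most $Cs_k$. With $\nu=2\mu\mathcal J_0$, differentiation of (1) gives
$$
\begin{aligned}
a_k'&=\nu s_kw_{k,1}+O(s_k\|u\|),\\
w_{k,1}'&=\nu s_ka_k+O(s_k|a_k|\,\|u\|),\\
b_k'&=\nu\sigma''(b_k)\,a_kw_{k,1}+O(s_k|a_k|\,\|u\|).
\end{aligned}
$$
Let $H_k=s_k(a_k^2+w_{k,1}^2)$. Boundedness of $a_k$ and Young's inequality yield
$$
(a_kw_{k,1})'\ge\frac\nu2H_k-C\|u\|^2,\qquad|b_k'|\le CH_k+C\|u\|^2 .
$$
The product $a_kw_{k,1}$ is bounded, so the first inequality shows that $H_k$ is integrable on $[0,\infty)$. The second then shows that $b_k$ is bounded. ∎

## Appendix E. Proof of Theorem 4

Choose $\varepsilon>0$ with $9\varepsilon^2=\mathcal J_0/2$. By Theorem 2, it suffices to show that the error $e=u_\theta-x_1$ reaches $\|e\|<3\varepsilon$ with probability tending to one. We compare the trajectory with a nearby reference network, a device familiar from NTK analyses such as [19].

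**A reference network.** Let $\varphi_{w,b}=\sigma(w^{\mathsf T}x+b)$. This function and its first two derivatives in $(w,b)$ have seminorm at most $C(1+|w|)^4$. Complete the smooth functions modulo constants in $\|\cdot\|$, and let $H$ be the closed span of the $\varphi_{w,b}$. Then $x_1\in H$, because $\sigma(sx_1)/s\to x_1$ in $C^4(\overline\Omega)$ as $s\to0$.

Let $K=\mathbb E[\varphi_{w,b}\otimes\varphi_{w,b}]$. This positive operator is injective on $H$, since the Gaussian law has full support and $\varphi_{w,b}$ depends continuously on $(w,b)$. Using the initial features, define
$$\mathcal Aa=m^{-1/2}\sum_ka_k\varphi_{w_k(0),b_k(0)},\qquad K_m=\mathcal A\mathcal A^*,\qquad e_0=\mathcal Aa(0)-x_1 .$$
Independence gives $\mathbb E\|K_m-K\|_{\rm HS}^2=O(1/m)$. It also bounds $\mathbb E\|\mathcal A\|^2$ and $\mathbb E\|e_0\|^2$ uniformly in $m$.

For $\tau>0$, obtain $\bar\theta$ from $\theta(0)$ by replacing $a(0)$ with $a(0)-\mathcal A^*(K+\tau)^{-1}e_0$. The error of this network is
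$$
\bar e=\tau(K+\tau)^{-1}e_0+(K-K_m)(K+\tau)^{-1}e_0 .
$$
The signs $a_k(0)$ are independent and centered, so
$$
\mathbb E\|\tau(K+\tau)^{-1}e_0\|^2=\mathbb E\|\tau(K+\tau)^{-1}\varphi_{w,b}\|^2+\|\tau(K+\tau)^{-1}x_1\|^2 .
$$
This quantity does not depend on $m$. It tends to zero as $\tau\to0$, by injectivity of $K$ and dominated convergence. For fixed $\tau$, the second term of $\bar e$ tends to zero in probability, and $|\bar\theta-\theta(0)|\le\|\mathcal A\|\,\|e_0\|/\tau$ is bounded in probability.

Given $\zeta>0$, we can therefore choose $\tau$ and $R$, independent of $m$, such that for all large $m$ the following event has probability at least $1-\zeta$:
$$
\|\bar e\|\le\varepsilon,\qquad|\bar\theta-\theta(0)|<R,\qquad\max_k|w_k(0)|\le\log m .
$$

**Descent toward the reference network.** Work on this event. Different neurons depend on disjoint sets of parameters. Hence, on the ball $|\theta-\bar\theta|\le R$,
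$$
\|D_\theta^2u_\theta[\xi,\xi]\|\le C_R\,m^{-1/2}(\log m)^4\,|\xi|^2 .
$$
For large $m$, Taylor's formula gives
$$\|D_\theta u_\theta[\theta-\bar\theta]-(e-\bar e)\|\le\varepsilon$$
throughout the ball. As long as the trajectory is in the ball and $\|e\|\ge3\varepsilon$, we thus have
$$
\frac d{dt}|\theta-\bar\theta|^2=-4\langle e,D_\theta u_\theta[\theta-\bar\theta]\rangle\le-4\|e\|\big(\|e\|-2\varepsilon\big)\le-12\varepsilon^2 .
$$
The trajectory cannot leave the ball while $\|e\|\ge3\varepsilon$, and it must reach $\|e\|<3\varepsilon$ by time $R^2/(12\varepsilon^2)$. Since $\zeta$ was arbitrary, the theorem follows. ∎
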